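\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb R}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A direct proof of the Lyapunov characterization of
stabilization with prescribed local behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an input affine system with $C^1$ data, and a linear feedback which
stabilizes its linearization. Benachour, Stein Shiromoto and Andrieu proved
that this feedback is the first order approximation of a locally Lipschitz
global stabilizer vanishing at the origin if and only if there is a $C^2$
control Lyapunov function with a compatible Hessian. We give a short,
self-contained proof. It uses no converse Lyapunov theorem, no uniting theorem
and no universal formula. The Lyapunov function is the prescribed quadratic
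form plus a nonnegative correction, obtained by mollifying one integral along
the solutions. The companion theorem on inverse optimality follows in a few
lines.
\end{abstract}

\section{Introduction}

Nonlinear designs such as backstepping and forwarding give global stability,
whereas performance is most easily tuned on the linearized model. One would
like a single feedback to do both jobs. Pan, Ezal, Krener and Kokotovi\'c
\cite{PEKK} achieved this for strict feedback systems, and Bongard and Lohmann
\cite{BL} recently treated feedback linearizable ones. For general input
affine systems, the main theorem of Benachour, Stein Shiromoto and Andrieu
\cite[Theorem~1]{BSA} says that the task is equivalent to finding a control
Lyapunov function with a suitable quadratic part.

Their proof rests on three results. Kurzweil's converse theorem \cite{Kur}
supplies a global Lyapunov function, a theorem of Andrieu and Prieur \cite{AP}
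unites it with a quadratic form, and Sontag's formula \cite{Son} leads back to
a feedback. For $C^1$ vector fields, Jongeneel \cite[Theorem~3.1]{Jon} has
recently carried out the uniting step with a bump function. This is the
shortest earlier argument we know for the harder implication, and it still
starts from the smooth converse theorem.

The proof given here uses none of the three results. We keep the quadratic
form $V_0$ on the whole state space, and add to it the total amount by which
$V_0$ will increase along the future of the solution, together with a term
which makes the decrease strict. This correction is nonnegative, so the sum is
proper and positive definite. Its integrand vanishes near the origin, so the
integral has a locally finite horizon and the Hessian is unchanged. Nothing
has to be united.

The tools are classical. Integration along solutions goes back at least to
Massera \cite{Mas}. Cancelling an indefinite term by adding such an integral
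is the cross term idea of Jankovi\'c, Sepulchre and Kokotovi\'c \cite{JSK} for
cascades. Yegorov, Dower and Gr\"une \cite{YDG} extend a local control
Lyapunov function by an exit time cost, and obtain a locally Lipschitz
function. We smooth by the device of Meyers and Serrin \cite{MS}; see
\cite{Wil,LSW} for the smoothing of Lyapunov functions. Our feedback is a
damped version of the pointwise min-norm law of Freeman and Kokotovi\'c
\cite{FK}, and the fact that a min-norm correction can leave a nominal law
unchanged near the origin is also noted in \cite{Diff}. What we contribute is
the choice of the correction and the resulting proof.

Section~\ref{sec:main} states and proves the main theorem.
Section~\ref{sec:opt} treats inverse optimality. Section~\ref{sec:rem}, on
which no proof depends, compares the argument with the earlier ones and
comments on the statement.

\section{Stabilization with a prescribed linear approximation}
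\label{sec:main}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=a(x)+b(x)u,
\end{equation}
where $a:\RR^n\to\RR^n$ and $b:\RR^n\to\RR^{n\times p}$ are $C^1$ and
$a(0)=0$. Put $A=\frac{\partial a}{\partial x}(0)$ and $B=b(0)$. We write
$L_fV=\frac{\partial V}{\partial x}f$ and $s^+=\max\{s,0\}$. The Hessian of
$V$ is $H(V)$, and a prime denotes transposition.

\medskip
\noindent\textbf{The prescribed local behavior problem.}
Given $K\in\RR^{p\times n}$ with $A+BK$ Hurwitz, find a locally Lipschitz map
$\alpha:\RR^n\to\RR^p$ such that
\begin{itemize}
\item the origin is globally asymptotically stable for
$\dot x=a(x)+b(x)\alpha(x)$;
\item $Kx$ is the first order approximation of $\alpha$, that
is,\footnote{The equality $\alpha(0)=0$ is implicit in \cite{BSA}, where
$A+BK$ is taken to be the linearization of the closed loop.
Section~\ref{sec:zero} shows that the theorem is false without it.}
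$\alpha(x)=Kx+o(|x|)$.
\end{itemize}

\begin{theorem}[{\cite[Theorem~1]{BSA}}]\label{th:main}
For system \eqref{eq:sys} and a matrix $K$ with $A+BK$ Hurwitz, statements 1
and 2 are equivalent.
\begin{enumerate}
\item The prescribed local behavior problem has a solution.
\item There is a $C^2$, proper, positive definite function $V:\RR^n\to\RR_+$
such that $P=\frac12H(V)(0)$ is positive definite,
\begin{equation}\label{eq:lyap}
(A+BK)'P+P(A+BK)<0,
\end{equation}
and Artstein's condition holds: for all $x\ne0$,
\begin{equation}\label{eq:art}
L_bV(x)=0\ \Longrightarrow\ L_aV(x)<0.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Both implications start from Taylor's formula. If $V$ is $C^2$ with a minimum
at the origin, if $P=\frac12H(V)(0)$ satisfies \eqref{eq:lyap}, and if
$f(x)=(A+BK)x+o(|x|)$, then
\begin{equation}\label{eq:loc}
L_fV(x)=2x'P(A+BK)x+o(|x|^2)<0\qquad\text{for all small }x\neq0.
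\end{equation}

\medskip
\noindent$1)\Rightarrow2)$\quad
Let $f=a+b\alpha$, and let $X(x,t)$ be the solution of $\dot x=f(x)$ starting
at $x$. Since $A+BK$ is Hurwitz, we can fix a positive definite $P$ satisfying
\eqref{eq:lyap}. Put $V_0(x)=x'Px$. By \eqref{eq:loc}, there is an ellipsoid
$E=\{V_0\le c\}$, $c>0$, such that $L_fV_0<0$ on $E\setminus\{0\}$. In
particular $E$ is forward invariant.

\smallskip
\emph{The correction.} Define
\begin{equation}\label{eq:U}
g=(L_fV_0)^++(V_0-c)^+,\qquad U(x)=\int_0^{\infty}g(X(x,t))\,dt.
\end{equation}
The function $g$ is locally Lipschitz. Both $g$ and $U$ are nonnegative and
vanish on $E$. Given $x_0$, choose $T$ with $X(x_0,T)$ in the interior of $E$.
For $x$ near $x_0$, the solution $X(x,t)$ is Lipschitz in $x$, uniformly in
$t\in[0,T]$, and $X(x,T)\in E$, so the integral stops at $T$. Hence $U$ is
finite and locally Lipschitz. Since
$U(X(x,t))=U(x)-\int_0^tg(X(x,s))\,ds$, its derivative along the solutions is
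$\dot U=-g$.

Thus the derivative of $V_0+U$ along the solutions is
\[
L_fV_0-g=\min\{L_fV_0,0\}-(V_0-c)^+ .
\]
This function is continuous, is negative for $x\ne0$, and tends to $-\infty$
as $|x|\to\infty$. Fix $\rho>0$ with $\{|x|\le2\rho\}\subset E$. There is then
an $\varepsilon>0$ such that
\begin{equation}\label{eq:margin}
L_fV_0(x)-g(x)<-\varepsilon\qquad\text{for }|x|\ge\rho .
\end{equation}

\smallskip
\emph{Smoothing.} Let $(\theta_i)_{i\ge1}$ be a smooth, locally finite
partition of unity on $\RR^n$ with compact supports. Each $U_i=\theta_iU$ has
a global Lipschitz constant $M_i$, and a continuous derivative
$\dot U_i=U\,L_f\theta_i-\theta_ig$ along the solutions. Note that
$\sum_i\dot U_i=-g$. Let $W_i=\eta_i*U_i$, where $\eta_i$ is a smooth
probability density supported in $\{|x|\le\delta_i\}$, and
$\delta_i\in(0,\rho)$ is to be chosen.

Since $X(y,t)=y+tf(y)+o(t)$, we have for all $x$ and $y$
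\[
\limsup_{t\downarrow0}\frac{U_i(y+tf(x))-U_i(y)}{t}
\le\dot U_i(y)+M_i|f(x)-f(y)| .
\]
These quotients are bounded by $M_i|f(x)|$. Integrating them against
$\eta_i(x-y)\,dy$ and applying Fatou's lemma gives
\[
L_fW_i(x)\le\max_{|y-x|\le\delta_i}
\bigl\{\dot U_i(y)+M_i|f(x)-f(y)|\bigr\}.
\]
By uniform continuity of $\dot U_i$ and $f$ on compact sets, we can therefore
choose $\delta_i$ so that
\begin{equation}\label{eq:Wi}
L_fW_i\le\dot U_i+2^{-i}\varepsilon
\end{equation}
at all points within distance $\rho$ of $\supp\theta_i$. At all other points
$L_fW_i=\dot U_i=0$, so \eqref{eq:Wi} holds on $\RR^n$.

Now set
\[
V=V_0+\sum_{i\ge1}W_i .
\]
The sum is locally finite because $\delta_i<\rho$, so $V$ is $C^\infty$. As
$V\ge V_0$, it is proper and positive for $x\ne0$. For $|x|<\rho$ every $W_i$
vanishes. Hence $V(0)=0$, $H(V)(0)=2P$, and $L_fV(x)<0$ for $0<|x|<\rho$. For
$|x|\ge\rho$, \eqref{eq:Wi} and \eqref{eq:margin} give
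$L_fV\le L_fV_0-g+\varepsilon<0$. Finally, $L_fV=L_aV$ wherever $L_bV=0$,
which proves \eqref{eq:art}.

\medskip
\noindent$2)\Rightarrow1)$\quad
Put $h(x)=L_aV(x)+L_bV(x)Kx$ and $\beta=|L_bV|^2$. These functions are $C^1$,
with $h(0)=0$ and $\beta\ge0$. By \eqref{eq:loc} and \eqref{eq:art}, there is
a $\rho>0$ such that, for $x\neq0$,
\begin{equation}\label{eq:hb}
h(x)<0\qquad\text{whenever }|x|\le\rho\text{ or }\beta(x)=0 .
\end{equation}
Define
\begin{equation}\label{eq:mu}
\mu(x)=\frac{h(x)^+}{\beta(x)}+(|x|-\rho)^+ ,
\end{equation}
where the quotient is $0$ if $\beta(x)=0$. By \eqref{eq:hb}, $h^+$ vanishes on
a neighborhood of every zero of $\beta$. So $\mu$ is locally Lipschitz. It is
nonnegative and vanishes for $|x|\le\rho$. Again by \eqref{eq:hb},
\begin{equation}\label{eq:dec}
h-\mu\beta=\min\{h,0\}-(|x|-\rho)^+\beta<0\qquad\text{for }x\ne0 .
\end{equation}
The feedback $\alpha(x)=Kx-\mu(x)L_bV(x)'$ is locally Lipschitz and equals
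$Kx$ for $|x|\le\rho$. Along the closed loop, $\dot V=h-\mu\beta$. By
\eqref{eq:dec} and Lyapunov's direct theorem, the origin is globally
asymptotically stable.
\end{proof}

The proof gives a little more than the statement. When the problem is
solvable, every positive definite solution $P$ of \eqref{eq:lyap} is realized
by a $C^\infty$ function $V$, with $V(x)\ge x'Px$ everywhere and equality near
the origin.

\section{Local optimality and global inverse optimality}\label{sec:opt}

A cost $\int_0^\infty\bigl(q(x)+u'r(x)u\bigr)dt$ for system \eqref{eq:sys} has
the Hamilton--Jacobi--Bellman equation
\begin{equation}\label{eq:hjb}
q+L_aV-\tfrac14L_bV\,r^{-1}L_bV'=0 .
\end{equation}
The second theorem of \cite{BSA} turns a control Lyapunov function into a
solution of \eqref{eq:hjb}, for a cost with a prescribed quadratic part. As in
\cite{SJK,BSA}, we divide the control weight by a scalar gain. In \cite{BSA}
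this gain is found by a compactness argument on successive shells between
level sets of $V$. Here it is read from \eqref{eq:mu}.

\begin{theorem}[{\cite[Theorem~2]{BSA}}]\label{th:opt}
Let $Q$ and $R$ be positive definite matrices. Let $V$ be a $C^2$, proper,
positive definite function satisfying \eqref{eq:art}, such that
$P=\frac12H(V)(0)$ is positive definite and
\begin{equation}\label{eq:ric}
PA+A'P-PBR^{-1}B'P+Q=0 .
\end{equation}
Then \eqref{eq:hjb} holds for some continuous $q:\RR^n\to\RR_+$, twice
differentiable at the origin, and some continuous $r$ with symmetric positive
definite values, such that $H(q)(0)=2Q$ and $r(0)=R$.\footnote{The factor
$\frac12$ in $P$ is missing from the statement in \cite{BSA}, but is used in
the proof there. We read the phrase ``$C^2$ at zero'' of \cite{BSA} as twice
differentiable at zero. One cannot ask for $C^2$ on a neighborhood: if $n=1$,
$b=0$ and $V=x^2$, then \eqref{eq:hjb} forces $q=-2xa(x)$, and $a$ is only
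$C^1$. If $a$, $b$ and $\nabla V$ are $C^2$ near zero, so is our $q$.}
\end{theorem}

\begin{proof}
This time put $\beta=\frac14L_bV\,R^{-1}L_bV'$ and $h=L_aV-\beta$. The
function $h$ is a sum of products $\varphi\psi$ of $C^1$ functions vanishing
at $0$. The gradient $\varphi\nabla\psi+\psi\nabla\varphi$ of such a product
is differentiable at $0$, so $h$ is $C^1$ and twice differentiable at $0$. By
\eqref{eq:ric}, $h(x)=-x'Qx+o(|x|^2)$. Together with \eqref{eq:art}, this
gives \eqref{eq:hb} for some $\rho>0$. As before, the function $\mu$ in
\eqref{eq:mu} is locally Lipschitz and nonnegative, vanishes near the origin,
and satisfies \eqref{eq:dec}. Take
\[
r=\frac{R}{1+\mu},\qquad q=\mu\beta-h .
\]
Then $q$ is positive definite by \eqref{eq:dec}, and the left side of
\eqref{eq:hjb} is $q+L_aV-(1+\mu)\beta=0$. Near the origin $r=R$ and $q=-h$,
so $H(q)(0)=2Q$.
\end{proof}

\section{Some remarks}\label{sec:rem}

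\subsection{Proofs based on a converse theorem}

For $b=0$, the implication $1)\Rightarrow2)$ is itself a converse Lyapunov
theorem. Quoting Kurzweil's theorem therefore leaves most of the work to the
reference. Standard proofs of the smooth converse theorem, such as
\cite{LSW,TP}, start from a decay estimate which is uniform in the initial
condition. They build a nonsmooth function from it, smooth this function away
from the origin with a tolerance which shrinks at the origin, and compose it
with a flat function to make it smooth there. In \cite{BSA,Jon}, the part near
the origin is then discarded and replaced by a quadratic form.

Formula \eqref{eq:U} never builds that part. It needs no decay estimate, no
comparison functions, no flattening and no uniting, and the one smoothing step
has a constant tolerance.

A reader who is willing to quote the converse theorem can still replace the
uniting step by an addition. Let $V_\infty$ be a smooth, proper, positive
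definite function with $L_fV_\infty<0$ for $x\ne0$. Choose $d>0$ with
$\{V_\infty\le d\}\subset\{V_0<c\}$. Then
\[
V=\frac{c^3-\bigl((c-V_0)^+\bigr)^3}{3c^2}+\bigl((V_\infty-d)^+\bigr)^3
\]
is $C^2$, proper and positive definite, and $H(V)(0)=2P$. Both terms have a
nonpositive derivative along $f$, and at each $x\ne0$ at least one of these
derivatives is negative.

\subsection{The value of the feedback at the origin}\label{sec:zero}

If $B$ has full column rank, then $\alpha(0)=0$ follows from the origin being
an equilibrium. In general, Theorem~\ref{th:main} would be false if only
$\frac{\partial\alpha}{\partial x}(0)=K$ were required. The obstruction is of
the kind found by Prieur \cite{Pri} for uniting controllers.

Take $n=2$, $p=1$, and a smooth function $\sigma$ with $\sigma(0)=1$ and
$\sigma(x)=0$ for $|x|\ge1$. Let
\[
F=\begin{bmatrix}-1&2\\0&-1\end{bmatrix},\qquad
b(x)=\sigma(x)(F'-F)x,\qquad a(x)=F'x-b(x).
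\]
Then $A=F$ is Hurwitz and $B=0$. The constant feedback $u=1$ is globally
stabilizing and has derivative $K=0$. On the other hand, any continuous
$\alpha$ with $\alpha(0)=0$ gives
\[
\dot x=\bigl(s(x)F+(1-s(x))F'\bigr)x,\qquad s=\sigma\cdot(1-\alpha).
\]
Since $s(0,0)=1$ and $s(1,1)=0$, we have $s(t,t)=\frac12$ for some
$t\in(0,1)$, and the point $(t,t)$ is a second equilibrium. By the implication
$2)\Rightarrow1)$, statement 2 fails for this system.

\section{Conclusion}

For input affine systems with $C^1$ data, both directions of the equivalence
of \cite{BSA} come from one operation: keep the local object, and cancel the
positive part of the Lyapunov derivative by a correction which vanishes near
the origin. For the Lyapunov function, the correction is the integral
\eqref{eq:U}. For the feedback, it is given by the gain \eqref{eq:mu}, which
also yields an inverse optimal cost when the Hessian comes from a Riccati
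equation.

\end{document}
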